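\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conclusion}{Conclusion}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\arginf}{arg\,inf\,}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mc}{\mathrm{mc}}

\begin{document}
\title{Which Proximal Generalizations of EM Can Be Computed?\\ A Dichotomy for Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proximal point algorithms of Tseng and of Al Mohamad and Broniatowski extend EM by penalizing the change in the posterior label probabilities with an arbitrary $\psi$-divergence. Each iteration is an optimization problem which is assumed to be solved. We determine for which $\psi$ this can be done efficiently. For the likelihood of a multivariate Gaussian mixture with $m\ge2$ components, the answer depends on one explicit number $\kappa_m(\psi)$. If $\kappa_m(\psi)\ge1$, the iteration is a strictly convex program in suitable coordinates. If $\kappa_m(\psi)<1$, a single iteration is NP-hard, even up to a constant error. EM lies exactly on the threshold. Its $\psi$ is the pointwise smallest one on the convex side, and every $\psi$ with a better local rate of convergence is on the hard side. For robust kernel-based divergence criteria with unit window, we prove NP-hardness whenever $\kappa_m(\psi)<0$. This covers every multiple of the Hellinger proximal term.
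\end{abstract}

\section*{Introduction}
An iteration of the EM algorithm \cite{DLR} maximizes the log-likelihood minus a Kullback--Leibler divergence between the old and the new posterior laws of the labels. Chr\'etien and Hero \cite{CH00} multiplied this penalty by a factor $\beta_k$ and obtained superlinear convergence when $\beta_k\to0$. Tseng \cite{Tseng} replaced it by a general divergence $D_\psi$. Al Mohamad and Broniatowski \cite{AB16} then replaced the likelihood by an estimated divergence $\hat D$, which gives the recurrence
\begin{equation}\label{eq:algo}
\phi^{k+1}=\arginf_\phi\ \hat D(\phi)+D_\psi(\phi,\phi^k).
\end{equation}
Their convergence results allow almost any nonnegative $\psi$, and their simulations use the Hellinger function. They observe that solving a step exactly calls for convexity or for a perfect global optimizer, and they leave the role of the proximal term to future work.

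This suggests a question: \emph{for which functions $\psi$ can one step of \eqref{eq:algo} be computed?} We answer it completely for the likelihood of a Gaussian location mixture with a fixed number $m$ of components, the dimension being part of the input. Put $r(t)=t\psi'(t)$. For $m\ge3$, the step is a convex program if
\[
\inf_{t>0}r'(t)\ \ge\ 1+\sup_{0<t_1<1<t_2}\frac{(t_2-1)r(t_1)+(1-t_1)r(t_2)}{t_2-t_1},
\]
and it is NP-hard otherwise. There is a similar condition for $m=2$. EM has $r(t)=t-1$, so it satisfies the condition with equality. In particular, multiplying the EM penalty by $0.99$ turns a closed-form update into an NP-hard problem. We also prove hardness for robust criteria, on samples where the criterion alone is easy to minimize.

The earlier work on \eqref{eq:algo} and its relatives \cite{CH00,Tseng,CH08,AB16,AB19,Noll} studies the convergence of the iterates. Chr\'etien and Hero note that closed forms may be lost when $\beta_k\neq1$ \cite{CH08}, and they propose a trust region approximation \cite{CH00}. We know of no previous result on the complexity of the step. The closest hardness result is that of Tosh and Dasgupta \cite{TD}, who show that maximum likelihood for spherical Gaussian mixtures is NP-hard. This is the problem with no proximal term. As EM shows, its hardness need not survive the addition of such a term.

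We borrow two ideas. The first is to write the likelihood as a difference of convex functions of the natural parameters, as in the interpretations of EM in \cite{YR,KKS}. The second is the standard encoding of a cut by weakly coupled double wells. The function $t\psi'(t)$ also appears in the study by Carrillo et al.\ \cite{Carrillo} of the convexity of divergences in a different geometry, that of Fisher--Rao.

Section 1 sets up the problem and introduces the index $\kappa_m$. Section 2 proves the two sides of the dichotomy and deduces that EM is extremal. Section 3 treats the Cressie--Read family and the two-component mixture on the line.

\section{A Description of the Problem}
\subsection{Context and Notations}
Fix $m\ge2$. Let $\cS_m$ be the set of probability vectors with $m$ positive entries, and let $\cN$ be the standard Gaussian density on $\RR^d$. For $\phi=(\lambda,\mu)\in\Phi=\cS_m\times(\RR^d)^m$, put
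\[
p_\phi(y)=\sum_{j=1}^m\lambda_j\cN(y-\mu_j),\qquad h(j|y,\phi)=\frac{\lambda_j\cN(y-\mu_j)}{p_\phi(y)}.
\]
Given observations $y_1,\dots,y_n$, the proximal term is
\[
D_\psi(\phi,\phi^k)=\frac1n\sum_{i=1}^n\sum_{j=1}^m h(j|y_i,\phi^k)\,\psi\left(\frac{h(j|y_i,\phi)}{h(j|y_i,\phi^k)}\right).
\]
The following assumption is in force throughout.
\begin{itemize}
\item[A$_\psi$.] $\psi$ is of class $\mathcal C^2$ on $(0,\infty)$, $\psi(1)=0$, $\psi(t)>0$ for $t\ne1$, and $\liminf_{t\to0}\psi(t)>0$.
\end{itemize}
We do not assume that $\psi$ is convex. If it is, the last condition follows from the others.

The Cressie--Read functions are $\varphi_\gamma(t)=(t^\gamma-\gamma t+\gamma-1)/(\gamma(\gamma-1))$, extended by continuity to $\gamma=0$ and $\gamma=1$. Thus $\varphi_0(t)=t-1-\log t$. We consider the criteria
\begin{align*}
\hat D_0(\phi)&=-\frac1n\sum_{i=1}^n\log p_\phi(y_i),\\
\hat D_\gamma(\phi)&=\frac1{\gamma(1-\gamma)}-\frac{U_1(\phi)}{1-\gamma}-\frac{U_2(\phi)}{\gamma}\qquad(0<\gamma<1),
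\end{align*}
where
\[
U_1=\int p_\phi^\gamma K^{1-\gamma},\qquad U_2=\frac1n\sum_{i=1}^n\Big(\frac{p_\phi}{K}\Big)^\gamma(y_i),\qquad K=\frac1n\sum_{i=1}^n\cN(\cdot-y_i).
\]
For $\gamma>0$, this is the kernel-based dual estimator of the $\varphi_\gamma$-divergence from \cite{AlM,AB16}, with a Gaussian kernel and window $1$. The choice $\gamma=0$ gives Tseng's algorithm, and $\gamma=0$, $\psi=\varphi_0$ gives EM.

\begin{definition}
Fix $(m,\gamma,\psi)$. An instance of the \emph{step} consists of a dimension $d$, a rational sample in $\RR^d$ and a rational point $\phi^k\in\Phi$. Put
\[
F(\phi)=\hat D_\gamma(\phi)+D_\psi(\phi,\phi^k).
\]
An \emph{$\varepsilon$-solution} is a rational $\phi\in\Phi$ with $F(\phi)\le\inf F+\varepsilon$. The \emph{magnitude} $M$ of the instance is the largest of the numbers $|y_i|$, $|\mu_j^k|$ and $1/\bar q_j$, where $\bar q_j=\frac1n\sum_ih(j|y_i,\phi^k)$.
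\end{definition}

\subsection{An Index for the Proximal Function}
For $z\in\RR^m$ and $q\in\cS_m$, put
\[
\Lambda(z)=\log\sum_je^{z_j},\qquad \sigma_j(z)=e^{z_j-\Lambda(z)},\qquad \Psi_q(z)=\sum_jq_j\,\psi\big(\sigma_j(z)/q_j\big).
\]
Recall that $r(t)=t\psi'(t)$, so that $r(1)=0$ and $r'(1)=\psi''(1)$.

\begin{definition}
For $h,q\in\cS_2$, write $t_j=h_j/q_j$ and $\varrho(h,q)=q_1r(t_1)+q_2r(t_2)$. The index of $\psi$, with values in $[-\infty,\infty)$, is
\begin{align*}
\kappa_2(\psi)&=\inf_{h,q\in\cS_2}\big[h_2r'(t_1)+h_1r'(t_2)-\varrho(h,q)\big],\\
\kappa_m(\psi)&=\inf_{t>0}r'(t)-\sup_{h,q\in\cS_2}\varrho(h,q)\qquad(m\ge3).
\end{align*}
\end{definition}

The index measures how convex $\Psi_q$ is relative to $\Lambda$. Moreover, a failure of convexity can always be seen along a single coordinate. This is what will allow one reduction to work for every $\psi$.

\begin{proposition}\label{prop:index}
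Let $c\in\RR$.
\begin{itemize}
\item[(a)] If $c\le\kappa_m(\psi)$, then $\Psi_q-c\Lambda$ is convex for every $q\in\cS_m$.
\item[(b)] If $c>\kappa_m(\psi)$, there are $q$ and $z$ with $\frac{\partial^2}{\partial z_1^2}(\Psi_q-c\Lambda)(z)<0$.
\item[(c)] We have $\kappa_m(\psi)\le\inf r'\le\psi''(1)$. If $r$ is concave, then $\kappa_m(\psi)=\inf r'$.
\item[(d)] We have $\kappa_m(\varphi_0)=1$. If $\kappa_m(\psi)\ge1$, then $\psi\ge\varphi_0$ everywhere.
\end{itemize}
\end{proposition}
\begin{proof}
Fix a direction $v\in\RR^m$. Put $h=\sigma(z)$, $t_j=h_j/q_j$, $u_j=v_j-\sum_lh_lv_l$ and $V=\sum_jh_ju_j^2$. The derivatives along $v$ satisfy $\dot t_j=t_ju_j$, $\ddot t_j=t_j(u_j^2-V)$ and $\ddot\Lambda=V$. Hence
\begin{equation}\label{eq:hess}
v^\top\nabla^2(\Psi_q-c\Lambda)(z)\,v=\sum_jh_ju_j^2\Big[r'(t_j)-\sum_lq_lr(t_l)-c\Big].
\end{equation}
For $m=2$, this equals $h_1h_2(v_1-v_2)^2[h_2r'(t_1)+h_1r'(t_2)-\varrho(h,q)-c]$, which gives (a) and (b).

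\underline{Part (a) for $m\ge3$.} With the $t_l$ fixed, the probability vectors $q'$ such that $\sum_lq'_lt_l=1$ form a polytope which contains $q$. Its vertices have at most two nonzero entries. At a vertex, $\sum_lq_l'r(t_l)$ is therefore a value of $\varrho$; if there is only one nonzero entry, this value is $r(1)=0$. Thus $\sum_lq_lr(t_l)\le\sup\varrho$, and every bracket in \eqref{eq:hess} is nonnegative.

\underline{Part (b) for $m\ge3$.} Choose $t>0$ and $h^\circ,q^\circ\in\cS_2$ with $r'(t)-\varrho(h^\circ,q^\circ)<c$. For small $\eta>0$, take
\[
q=\big(\eta,(1-\eta)q^\circ\big),\qquad h=\big(\eta t,(1-\eta t)h^\circ\big),
\]
and split the last entry of each vector into $m-2$ equal parts. For $v=e_1$ we have $u_1=1-h_1$ and $u_j=-h_1$ for $j\ge2$. As $\eta\to0$, the right side of \eqref{eq:hess} divided by $h_1$ tends to $r'(t)-\varrho(h^\circ,q^\circ)-c<0$.

\underline{Part (c).} For $m\ge3$, the first inequality follows from $\varrho(q,q)=0$. For $m=2$, take $q_1=\eta$ and $h_1=\eta t$, and let $\eta\to0$. The second inequality holds because $r'(1)=\psi''(1)$. If $r$ is concave, Jensen's inequality gives $\varrho\le r(1)=0$, so $\kappa_m\ge\inf r'$.

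\underline{Part (d).} For $\varphi_0$ we have $r(t)=t-1$, and (c) applies. If $\kappa_m(\psi)\ge1$, then $r'\ge1$. Hence $\psi'(t)\ge1-1/t$ for $t\ge1$, and $\psi'(t)\le1-1/t$ for $t\le1$. Integrating from $1$ gives $\psi\ge\varphi_0$.
\end{proof}

\section{Complexity Properties of the Step}
\subsection{The Convex Side}
The natural parameter is $\theta=(a_1,\dots,a_{m-1},\mu_1,\dots,\mu_m)$. With $a_m=0$, it is related to $\phi$ by
\[
\lambda_j=e^{a_j+|\mu_j|^2/2-A(\theta)},\qquad A(\theta)=\log\sum_je^{a_j+|\mu_j|^2/2}.
\]
This is a diffeomorphism from $\RR^{m-1+md}$ onto $\Phi$. We call $\psi$ \emph{efficiently computable} if, for rational $t$, one can compute $\psi(t)$ within $2^{-p}$ in time polynomial in $p$ and in the length of $t$.

\begin{proposition}\label{prop:convex}
Let $\gamma=0$ and $\kappa_m(\psi)\ge1$.
\begin{itemize}
\item[(a)] For every sample and every $\phi^k$, the function $F$ is strictly convex in $\theta$ and attains its minimum.
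\item[(b)] If $\psi$ is efficiently computable, an $\varepsilon$-solution can be found in time polynomial in the length of the instance, in $M$ and in $\log(1/\varepsilon)$.
\end{itemize}
\end{proposition}
\begin{proof}
\underline{Part (a).} Put $q_{ij}=h(j|y_i,\phi^k)$ and $z_i(\theta)=(a_j+\langle\mu_j,y_i\rangle)_j$. Then
\[
F=\text{constant}+A(\theta)+\frac1n\sum_i(\Psi_{q_i}-\Lambda)(z_i(\theta)).
\]
The sum is convex by Proposition \ref{prop:index}(a). The Hessian of $A$ is positive definite, because $A$ is the log-partition function of the minimal exponential family formed by the joint laws of a label and an observation.

Since $\psi\ge\varphi_0$, we have
\[
F(\phi)\ge\frac d2\log2\pi+\frac1n\sum_{i,j}q_{ij}\Big[\log q_{ij}-\log\lambda_j+\tfrac12|y_i-\mu_j|^2\Big].
\]
Also $F(\phi^k)\le\frac d2\log2\pi+2M^2$. So $F(\phi)\le F(\phi^k)$ implies, for every $j$,
\[
-\log\lambda_j+\tfrac12\min_i|y_i-\mu_j|^2\le M(2M^2+\log m).
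\]
It follows that $|\theta|\le C_mM^3$, with $C_m$ depending only on $m$. The minimum is attained in this ball.

\underline{Part (b).} On a ball of polynomial radius, the arguments of $\psi$ lie in $[2^{-p},2^p]$ with $p$ polynomial. The values $\psi(2^{\pm(p+1)})$ are at most exponential, since they are computed in polynomial time. The function $x\mapsto\psi(e^x)$ is nonnegative, and it is convex because $r'\ge1$. Its Lipschitz constant on the relevant range is therefore at most exponential. Hence $F$ can be evaluated on the ball, and $\theta$ can be converted to a rational $\phi$, at a cost polynomial in the required number of digits. The ellipsoid method minimizes such a convex function over a ball in polynomial time \cite[Theorem 4.3.13]{GLS}.
\end{proof}

\begin{remark}
The convexity argument only uses that the complete data form a minimal exponential family. It therefore applies to other mixtures, such as Gaussian mixtures with unknown covariances.
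\end{remark}

\begin{remark}
Under the assumptions of Proposition \ref{prop:convex}, the function $F-A$ is convex and $\nabla F(\theta^{k+1})=0$. Hence
\[
\hat D_0(\phi^k)-\hat D_0(\phi^{k+1})\ge A(\theta^k)-A(\theta^{k+1})-\langle\nabla A(\theta^{k+1}),\theta^k-\theta^{k+1}\rangle .
\]
For EM, compare \cite{KKS}. It follows that $\phi^{k+1}-\phi^k\to0$ whenever the iterates stay in a compact subset of $\Phi$. The identifiability assumption A3 of \cite{AB16} is not needed for this.
\end{remark}

\subsection{The Hard Side}
From now on, $c=1$ if $\gamma=0$, and $c=0$ if $0<\gamma<1$.

\begin{proposition}\label{prop:hard}
Let $m\ge2$, $\gamma\in[0,1)$ and $\kappa_m(\psi)<c$. There is a constant $\varepsilon=\varepsilon(m,\gamma,\psi)>0$ such that finding an $\varepsilon$-solution of the step is NP-hard. This holds even for instances with $n=O(d)$ and $M=O(\sqrt d)$.
\end{proposition}

We reduce from the maximum cut problem in $3$-regular graphs, which is APX-complete \cite{AK}. Write $\mc(G)$ for the size of a maximum cut of $G$. By \cite{AK,ALMSS}, there is $c_0<1$ such that finding a cut of size at least $c_0\,\mc(G)$ in such graphs is NP-hard. We may assume that the number $\nu$ of vertices is a perfect square: take as many disjoint copies of the graph as it has vertices, and keep the best of the cuts induced on the copies. The Laplacian $L$ of $G$ satisfies
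\[
s^\top Ls=\sum_{\{v,v'\}\text{ edge}}(s_v-s_{v'})^2,\qquad 0\preceq L\preceq6I.
\]
Also $\mc(G)\ge3\nu/4$, since some cut contains half of the edges.

The sample will consist of $m$ large clusters and one outlier for each vertex. The clusters hold the weights and the means $\mu_2,\dots,\mu_m$ in place, and they impose a quadratic cost on moving $\mu_1$. Each outlier creates a double well for $\mu_1$ in its own direction. The angles between these directions encode the edges.

\begin{lemma}\label{lem:well}
Let $g\in\mathcal C^2(\RR)$ satisfy $g(x)\ge-C(1+|x|)$ and $g''(x_0)<-\alpha<0$. There is $x^\circ$ such that the set of global minimizers of $x\mapsto g(x^\circ+x)+\frac\alpha2x^2$ is nonempty, compact and not connected.
\end{lemma}
\begin{proof}
Let $S(y)$ be the set of minimizers of $x\mapsto g(x)+\frac\alpha2x^2-\alpha xy$. These sets are nonempty and locally uniformly bounded, and their graph is closed. None of them contains $x_0$, where the second derivative is negative. Comparing with the value at $x_0+1$ shows that $S(y)\subset(x_0,\infty)$ for large $y$. In the same way, $S(y)\subset(-\infty,x_0)$ for large $-y$.

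The sets $\{y:\min S(y)\le x_0\}$ and $\{y:\max S(y)\ge x_0\}$ are thus closed and nonempty, and they cover $\RR$. Take $x^\circ$ in their intersection. Then $S(x^\circ)$ has points on both sides of $x_0$, and the set in the statement is $S(x^\circ)-x^\circ$.
\end{proof}

\noindent\textbf{The double well.} Take $q$ and $z$ from Proposition \ref{prop:index}(b), and put $g(x)=(\Psi_q-c\Lambda)(z+xe_1)$. Choose an integer $b\ge1$ such that
\[
\alpha:=(1+\gamma)/b^2<-g''(0).
\]
Let $z^\circ=z+x^\circ e_1$, with $x^\circ$ given by Lemma \ref{lem:well}. Let $W_*$ be the minimum of $g(x^\circ+x)+\frac\alpha2x^2$, and let $s_-<s_+$ be its smallest and largest minimizers. Choose $T$ such that $T-c\Lambda(z^\circ+xe_1)+\frac\alpha2x^2>W_*$ for all $x$. Then
\[
W(x)=\big(\min(\Psi_q,T)-c\Lambda\big)(z^\circ+xe_1)+\tfrac\alpha2x^2
\]
has the same minimum and the same minimizers, and it grows quadratically. For a rational $\delta\in(0,1]$, to be chosen later, define
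\[
H(s)=\frac1\nu\Big[\sum_{v=1}^\nu W(s_v)+\frac\alpha2s^\top\big((I+\delta L)^{-2}-I\big)s\Big],\qquad s\in\RR^\nu .
\]

\noindent\textbf{The instance.} Let $N$ be a large integer. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ with $\delta$ fixed. \emph{They, and the constants $C$, are uniform in the graph and in the parameters $\phi$ under consideration.} A quantity is \emph{negligible} if it is $O(N^{-p})$ for every $p$. Put
\[
R=\lceil\log N\rceil,\quad N_1=N^2,\quad N_2=\dots=N_m=N^3,\quad N_0=\sum_{j=1}^mN_j,\quad\bar\lambda_j=\frac{N_j}{N_0}.
\]
Choose rational $\omega\in\RR^m$ and $\lambda^k\in\cS_m$, independent of the graph, such that
\[
\log\bar\lambda_j+R\omega_j=z_j^\circ+o(1),\qquad q^N:=\sigma\big((\log\lambda_j^k+R\omega_j)_j\big)=q+o(1).
\]
Then $|\omega|=O(1)$ and $1/C\le\lambda_j^k/\bar\lambda_j\le C$.

Let $X=b(I+\delta L)$, so that $bI\preceq X\preceq7bI$. In $\RR^d=\RR^m\times\RR^\nu$, define the \emph{centres} and the \emph{outliers}
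\[
\xi_j=(Re_j,0)\quad(1\le j\le m),\qquad\zeta_v=(\omega,N\sqrt\nu\,Xe_v)\quad(1\le v\le\nu).
\]
The sample contains $N_j\nu$ copies of each $\xi_j$ and one copy of each $\zeta_v$, so $n=(N_0+1)\nu$. The current iterate is $\phi^k=(\lambda^k,\xi_1,\dots,\xi_m)$.

Call the $m+\nu$ distinct sample points \emph{sites}, and let $f_\zeta$ be the relative frequency of the site $\zeta$. A point is \emph{close} to a site if their distance is less than $R/2$. The centres are $\sqrt2R$ apart, and each outlier is at least $N\sqrt\nu$ away from every other site. So a point $y$ is close to at most one site, and at most one outlier is at distance less than $N\sqrt\nu/2$ from $y$. For fixed $a>0$, this gives
\begin{equation}\label{eq:far}
\sum_{\zeta\text{ not close to }y}e^{-a|y-\zeta|^2}\le(m+1)e^{-aR^2/4}+\nu e^{-aN^2\nu/4},
\end{equation}
which is negligible.

\medskip
\noindent\textbf{The objective.} Write $\mu_j=\xi_j+\Delta_j$ with $\Delta_j=(\Delta_j',\Delta_j'')\in\RR^m\times\RR^\nu$. Define $z_v\in\RR^m$ by
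\begin{align}
z_{vj}&=\log\lambda_j+\tfrac12R^2+\langle\zeta_v,\mu_j\rangle-\tfrac12|\mu_j|^2\label{eq:z1}\\
&=\log\lambda_j+R\omega_j+\langle\omega-Re_j,\Delta_j'\rangle-\tfrac12|\Delta_j|^2+N\sqrt\nu\,(X\Delta_j'')_v.\label{eq:z2}
\end{align}
The posterior at $\zeta_v$ is $\sigma(z_v)$ under $\phi$ and $q^N$ under $\phi^k$. Moreover, $\log p_\phi(\zeta_v)-\Lambda(z_v)$ does not depend on $\phi$. Hence $(N_0+1)F$ differs by a constant from
\begin{equation}\label{eq:split}
\cF(\phi)=B+\Pi+\frac1\nu\sum_v(\Psi_{q^N}-c\Lambda)(z_v).
\end{equation}
Here $\Pi$ is the contribution of the clusters to the proximal term,
\[
\Pi=\sum_jN_j\sum_lh(l|\xi_j,\phi^k)\,\psi\Big(\frac{h(l|\xi_j,\phi)}{h(l|\xi_j,\phi^k)}\Big)\ge0.
\]
With $\rho_j=\sum_l\lambda_le^{-|\xi_j-\mu_l|^2/2}$ and $\vartheta=(1+1/N_0)^\gamma$, the term $B$ is
\[
B=\sum_jN_j\log\frac{\bar\lambda_j}{\rho_j}\quad(\gamma=0),\qquad
B=\frac{\vartheta N_0}{\gamma(1-\gamma)}-(N_0+1)\Big[\frac{U_1}{1-\gamma}+\frac{U_2}\gamma\Big]\quad(\gamma>0).
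\]
Finally, put $\chi(x)=x$ if $\gamma=0$, and
\[
\chi(x)=\frac{1-e^{-\gamma(1-\gamma)x}}{1-\gamma}+\frac{1-e^{-\gamma x}}\gamma\quad\text{if }\gamma>0.
\]
In both cases $\chi$ is increasing, $\chi(0)=0$ and $\chi'(0)=1+\gamma$.

\begin{lemma}\label{lem:B}
Suppose that $\mu_{\tau(j)}$ is close to $\xi_j$ for all $j$, where $\tau$ is a permutation. If $\gamma=0$, suppose also that $\rho_j\ge N^{-2}$ for all $j$. Put $t_j=\lambda_{\tau(j)}/\bar\lambda_j$ and $x_j=|\mu_{\tau(j)}-\xi_j|^2/2$. Then
\[
B=\vartheta E+o(1),\qquad\text{where}\quad E=\sum_jN_j\big[\varphi_\gamma(t_j)+t_j^\gamma\chi(x_j)\big].
\]
\end{lemma}
\begin{proof}
We use $\sum_jN_j(t_j-1)=0$ in both cases. If $\gamma=0$, then $\rho_j-\bar\lambda_jt_je^{-x_j}$ is negligible, and it suffices to take logarithms.

Let $\gamma>0$. We have $\int\cN(\cdot-\mu)^\gamma\cN(\cdot-\zeta)^{1-\gamma}=e^{-\gamma(1-\gamma)|\mu-\zeta|^2/2}$ and $K(\zeta)\ge f_\zeta\cN(0)$. Since $x^\gamma$ and $x^{1-\gamma}$ are subadditive,
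\[
U_1\le\sum_{l,\zeta}\lambda_l^\gamma f_\zeta^{1-\gamma}e^{-\gamma(1-\gamma)|\mu_l-\zeta|^2/2},\qquad
U_2\le\sum_{l,\zeta}\lambda_l^\gamma f_\zeta^{1-\gamma}e^{-\gamma|\mu_l-\zeta|^2/2}.
\]
By \eqref{eq:far}, the terms other than $(l,\zeta)=(\tau(j),\xi_j)$ have a negligible sum. The $m$ remaining terms also give lower bounds, up to a negligible error. For $U_1$, this follows from H\"older's inequality applied to the two finite sums under the integral. For $U_2$, it holds because $K(\xi_j)/(f_{\xi_j}\cN(0))-1$ is negligible. Since $(N_0+1)\lambda_{\tau(j)}^\gamma f_{\xi_j}^{1-\gamma}=\vartheta N_jt_j^\gamma$, we obtain
\[
B=\vartheta\sum_jN_j\Big[\frac{1-t_j^\gamma}{\gamma(1-\gamma)}+t_j^\gamma\chi(x_j)\Big]+o(1)=\vartheta E+o(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:local}
Fix $C_1$. If $N$ is large and $\cF(\phi)\le C_1$, then the hypotheses of Lemma \ref{lem:B} hold with $\tau$ the identity, and $E=O(1)$.
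\end{lemma}
\begin{proof}
We first show that the hypotheses hold for some $\tau$, and that
\begin{equation}\label{eq:rough}
\lambda_{\tau(j)}e^{-x_j}\ge N^{-2}\ \text{ for all }j,\qquad\Pi=O(N^2).
\end{equation}

\underline{The case $\gamma=0$.} By \eqref{eq:z1},
\[
z_{vj}\le\frac{R^2+|\omega|^2}2+N\sqrt\nu\,(X\Delta_j'')_v-\frac{|\Delta_j''|^2}2\le\frac{R^2+|\omega|^2}2+\frac{N^2\nu\,(X\Delta_j'')_v^2}{2|\Delta_j''|^2},
\]
where the last fraction is read as $0$ if $\Delta_j''=0$. Since $\Lambda(z)\le\log m+\sum_j\max(z_j,0)$, we get $\frac1\nu\sum_v\Lambda(z_v)\le CN^2$. So $B+\Pi\le CN^2$ by \eqref{eq:split}. Now
\[
B=\sum_jN_j\varphi_0(\rho_j/\bar\lambda_j)+N_0\Big(1-\sum_j\rho_j\Big),
\]
and the last term is at least $-o(1)$ by \eqref{eq:far}. Hence $\Pi=O(N^2)$ and $\varphi_0(\rho_j/\bar\lambda_j)=O(1)$, which gives $\rho_j\ge1/(CN)$. In particular, every centre has a close mean. There are only $m$ means, so this defines a permutation $\tau$, and \eqref{eq:rough} follows.

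\underline{The case $\gamma>0$.} Here $B+\Pi\le C_1$. Let $w_\zeta$ be the total weight of the components whose mean is close to $\zeta$, so that $\sum_\zeta w_\zeta\le1$. Let $f_*$ be the total frequency of the sites with $w_\zeta=0$. We bound $U_1$ and $U_2$ as in Lemma \ref{lem:B}, except that for each site we keep the close components together. Their contribution is at most $w_\zeta^\gamma f_\zeta^{1-\gamma}$, by H\"older's inequality for $U_1$ and by $\cN\le\cN(0)$ for $U_2$. Up to a negligible error, both $U_1$ and $U_2$ are therefore at most
\[
\sum_\zeta w_\zeta^\gamma f_\zeta^{1-\gamma}\le(1-f_*)^{1-\gamma}\le1-(1-\gamma)f_*.
\]
Thus $B\ge(N_0+1)f_*/\gamma-C$. If some centre had no close mean, we would have $(N_0+1)f_*\ge N^2$, which contradicts $B\le C_1$. So Lemma \ref{lem:B} applies for some $\tau$, and it gives $E=O(1)$ and $\Pi=O(1)$. Then $t_j\to1$ and $x_j\to0$, which proves \eqref{eq:rough}.

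\underline{The permutation is the identity.} By \eqref{eq:rough}, the posterior at $\xi_j$ under $\phi$ gives mass $1-o(1)$ to the label $\tau(j)$. Under $\phi^k$ it gives mass $1-o(1)$ to the label $j$. A permutation other than the identity moves some $j\ge2$. For this $j$, the ratio $h(j|\xi_j,\phi)/h(j|\xi_j,\phi^k)$ tends to $0$. Assumption A$_\psi$ then gives $\Pi\ge N^3/C$, which contradicts \eqref{eq:rough}.

\underline{The bound on $E$ for $\gamma=0$.} We know that $E=O(N^2)$, so $\log t_j=O(1)$. Also $|\Delta_j|\le\sqrt{2E}/N$. By the Cauchy--Schwarz inequality,
\[
\frac1\nu\sum_vN\sqrt\nu\,|(X\Delta_j'')_v|\le N|X\Delta_j''|\le C\sqrt E.
\]
Now \eqref{eq:z2} gives $\frac1\nu\sum_v\Lambda(z_v)\le C(1+\sqrt E)$. By \eqref{eq:split}, $E\le C(1+\sqrt E)$, so $E=O(1)$.
\end{proof}

\begin{lemma}\label{lem:compare}
Put $s(\phi)=N\sqrt\nu\,X\Delta_1''\in\RR^\nu$.
\begin{itemize}
\item[(a)] For every $s\in\{s_-,s_+\}^\nu$, we have $\inf\cF\le H(s)+o(1)$.
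\item[(b)] Fix $C_1$. If $\cF(\phi)\le C_1$, then $\cF(\phi)\ge H(s(\phi))-o(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
For $s=s(\phi)$, the definition of $\alpha$ gives
\begin{equation}\label{eq:quad}
\frac{1+\gamma}2N^2|\Delta_1''|^2=\frac\alpha{2\nu}s^\top(I+\delta L)^{-2}s.
\end{equation}

\underline{Part (a).} Take $\lambda=\bar\lambda$, $\Delta_1=(0,X^{-1}s/(N\sqrt\nu))$, and $\Delta_j=0$ for $j\ge2$. Then $|\Delta_1|=O(1/N)$. By Lemma \ref{lem:B}, $B$ equals \eqref{eq:quad} up to $o(1)$. By \eqref{eq:z2}, $z_v=z^\circ+s_ve_1+o(1)$ uniformly in $v$. The truncation at $T$ is inactive at $s_-$ and $s_+$. So it remains to show that $\Pi=o(1)$.

Each $\Delta_l$ is orthogonal to all the centres. The unnormalized posterior weights of the label $l$ at $\xi_j$, under $\phi$ and under $\phi^k$, therefore have ratio $\bar\lambda_le^{-|\Delta_l|^2/2}/\lambda_l^k\in[1/C,C]$. So all the arguments of $\psi$ in $\Pi$ lie in a fixed compact subset of $(0,\infty)$. At $\xi_j$, the labels $l\ne j$ have negligible probability under both parameters. The ratio for the label $j$ thus differs negligibly from $1$. Hence $\Pi$ is negligible.

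\underline{Part (b).} By Lemma \ref{lem:local}, $t_j\to1$ and $|\Delta_j|^2=O(1/N_j)$. By Lemma \ref{lem:B}, $B$ is at least \eqref{eq:quad} minus $o(1)$. For $j\ge2$ we have $N^2|X\Delta_j''|^2=O(1/N)$. Therefore, using \eqref{eq:z2},
\[
\frac1\nu\sum_vs_v^2=O(1),\qquad\frac1\nu\sum_v|z_v-z^\circ-s_ve_1|^2=o(1).
\]
Since $\Lambda$ is Lipschitz, replacing $z_v$ by $z^\circ+s_ve_1$ changes the average of $\Lambda(z_v)$ by $o(1)$.

Next, bound $\Psi_{q^N}$ below by $\min(\Psi_{q^N},T)$. The function $(q',z')\mapsto\min(\Psi_{q'}(z'),T)$ is bounded and continuous. Fix $\eta>0$. By Chebyshev's inequality, all but a fraction $\eta$ of the vertices satisfy $|s_v|\le C/\sqrt\eta$ and $|z_v-z^\circ-s_ve_1|=o(1)$. Uniform continuity on compact sets gives
\[
\frac1\nu\sum_v\Psi_{q^N}(z_v)\ge\frac1\nu\sum_v\min\big(\Psi_q(z^\circ+s_ve_1),T\big)-T\eta-o(1).
\]
Since $\eta$ is arbitrary, the claim follows from \eqref{eq:split}.
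\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
Choose $\eta\in(0,1)$ with $(1-\eta)/(1+\eta)^2\ge c_0$, and put $\ell=s_+-s_-$. Let $J$ be a closed interval with rational endpoints which contains $[s_-,s_+]$ in its interior and has length $|J|\le\ell\sqrt{1+\eta}$. The function $W-W_*$ is continuous, is positive outside $[s_-,s_+]$ and grows quadratically. So there is $C_2$ such that
\[
\operatorname{dist}(x,J)^2\le C_2\,(W(x)-W_*)\qquad\text{for all }x.
\]
We will use the matrix inequalities
\[
-2\delta L\preceq(I+\delta L)^{-2}-I\preceq-2\delta L+3\delta^2L^2.
\]

\underline{Two bounds on $H$.} If $s^*\in\{s_-,s_+\}^\nu$ encodes a maximum cut, then
\begin{equation}\label{eq:up}
H(s^*)\le W_*-\alpha\delta\ell^2\,\mc(G)/\nu+C_3\delta^2,
\end{equation}
where $C_3=54\alpha\max(s_-^2,s_+^2)$. For any $s\in\RR^\nu$, let $\bar s$ be its projection onto $J^\nu$. Then
\[
s^\top Ls\le(1+\eta)\,\bar s^\top L\bar s+6(1+1/\eta)\,C_2\sum_v(W(s_v)-W_*).
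\]
Fix $\delta$ so small that $6\alpha\delta(1+1/\eta)C_2\le1$ and $C_3\delta^2\le\varepsilon'$, where $\varepsilon'=\eta\alpha\delta\ell^2/4$. We obtain
\begin{equation}\label{eq:low}
H(s)\ge W_*-\alpha\delta(1+\eta)\,\bar s^\top L\bar s/\nu.
\end{equation}

\underline{The choice of $N$ and $\varepsilon$.} Put $C_1=W_*+3\varepsilon'$. Fix $N$ so large that both errors in Lemma \ref{lem:compare} are at most $\varepsilon'/2$, and put $\varepsilon=\varepsilon'/(N_0+1)$. The rational data $b,\delta,N,\omega,\lambda^k,J$ depend only on $(m,\gamma,\psi)$. The instance is thus built from $G$ in polynomial time. It has $d=m+\nu$, $n=O(d)$ and $M=O(\sqrt d)$.

\underline{Recovering a cut.} Let $\phi$ be an $\varepsilon$-solution. Then
\[
\cF(\phi)\le\inf\cF+\varepsilon'\le H(s^*)+\tfrac32\varepsilon'\le C_1.
\]
So $s=s(\phi)$ satisfies $H(s)\le H(s^*)+2\varepsilon'$. By \eqref{eq:up} and \eqref{eq:low},
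\[
(1+\eta)\,\bar s^\top L\bar s\ge\ell^2\big(\mc(G)-\tfrac34\eta\nu\big)\ge(1-\eta)\,\ell^2\,\mc(G).
\]
The form $\bar s^\top L\bar s$ is convex in each coordinate. We can therefore move the coordinates of $\bar s$, one at a time, to endpoints of $J$ without decreasing it. This produces in polynomial time a cut of size at least
\[
\frac{\bar s^\top L\bar s}{|J|^2}\ge\frac{1-\eta}{(1+\eta)^2}\,\mc(G)\ge c_0\,\mc(G).\qedhere
\]
\end{proof}

\begin{remark}
For $\gamma>0$, the difficulty of these instances is created by the proximal term. Lemma \ref{lem:B} and the proof of Lemma \ref{lem:local} show that $B\ge-o(1)$ on all of $\Phi$, and that $B=o(1)$ at $(\bar\lambda,\xi_1,\dots,\xi_m)$. For $N$ large, this explicit point therefore minimizes $\hat D_\gamma$ to accuracy $\varepsilon$. The robust criterion ignores the outliers, but $D_\psi$ gives each of them its full weight $1/n$.
\end{remark}

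\subsection{EM Is Extremal}
Let $\gamma=0$. Let $\theta^*$ be a stationary point of $\hat D_0$ at which $I_{\rm obs}=\nabla^2\hat D_0(\theta^*)$ is positive definite. Let $I_{\rm mis}\succeq0$ be the Hessian of $\frac1n\sum_i\Lambda(z_i(\theta))$ at $\theta^*$, and put $\beta=\psi''(1)\ge0$.

By \eqref{eq:hess}, the Hessian of $D_\psi(\cdot,\theta^*)$ at $\theta^*$ is $\beta I_{\rm mis}$. Differentiating the identity $\nabla_1D_\psi(\theta,\theta)=0$ shows that the mixed second derivative is $-\beta I_{\rm mis}$. By the implicit function theorem, any sequence \eqref{eq:algo} which converges to $\theta^*$ eventually follows a $\mathcal C^1$ map whose Jacobian at $\theta^*$ is
\[
(I_{\rm obs}+\beta I_{\rm mis})^{-1}\beta I_{\rm mis}.
\]
For $\beta=1$, this is the rate matrix of \cite{DLR}. We call its spectral radius the \emph{local rate}. It equals $\beta x/(1+\beta x)$, where $x\ge0$ is the largest eigenvalue of $I_{\rm obs}^{-1}I_{\rm mis}$.

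\begin{corollary}\label{cor:EM}
Let $\gamma=0$. The step is NP-hard, in the sense of Proposition \ref{prop:hard}, in each of the following cases:
\begin{itemize}
\item[(a)] $\psi(t)<t-1-\log t$ for at least one $t$;
\item[(b)] for at least one sample and one $\theta^*$ as above, the local rate is smaller than that of EM.
\end{itemize}
\end{corollary}
\begin{proof}
In case (a), $\kappa_m(\psi)<1$ by Proposition \ref{prop:index}(d). In case (b), $\psi''(1)<1$, so $\kappa_m(\psi)<1$ by Proposition \ref{prop:index}(c).
\end{proof}

\section{Case Studies}
\subsection{Cressie--Read proximal terms}
Let $\psi=\beta\varphi_a$, with $\beta>0$ and $a\in\RR$. Then $r(t)=\beta(t^a-t)/(a-1)$, read as $\beta t\log t$ for $a=1$, and $r''(t)=\beta at^{a-2}$.

If $a\le0$, then $r$ is concave, and Proposition \ref{prop:index}(c) gives $\kappa_m(\psi)=\beta/(1-a)$. If $a>0$, the limit of $r'$ at $0$ is $-\infty$ for $a\le1$ and $-\beta/(a-1)$ for $a>1$. So $\kappa_m(\psi)<0$.

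\begin{conclusion}
For the likelihood and any $m\ge2$, the step with $\psi=\beta\varphi_a$ is a convex program if $a\le0$ and $\beta\ge1-a$. It is NP-hard in all other cases. If $a>0$, it is also NP-hard for every criterion $\hat D_\gamma$ with $0<\gamma<1$, however large $\beta$ is.
\end{conclusion}

The Kullback proximal step of \cite{CH00} corresponds to $a=0$, so it is NP-hard for each fixed $\beta<1$. The Neyman function $\psi(t)=(t-1)^2/t$ corresponds to $a=-1$ and $\beta=2$, so it gives a convex step. The simulations of \cite{AB16} take $\frac12(\sqrt t-1)^2=\frac14\varphi_{1/2}(t)$ for both the criterion and the proximal term. With the kernel-based criterion and unit window, this pair is NP-hard.

\subsection{Vanishing proximal weights}
If $D_\psi$ is multiplied by $\beta_k\to0$, the cluster points of the iterates are global optima, under the assumptions of \cite[Theorem 3.2.4]{CH08} or \cite[Section 3.1]{AB16}. Since $\kappa_m(\beta\psi)=\beta\kappa_m(\psi)$, we can say exactly when such a scheme becomes intractable.

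\begin{conclusion}
For the likelihood, the step with weight $\beta_k>0$ is a convex program as long as $\beta_k\kappa_m(\psi)\ge1$. It is NP-hard as soon as $\beta_k\kappa_m(\psi)<1$.
\end{conclusion}

\subsection{The two-component Gaussian mixture on the line}
Our reduction needs a growing dimension. The same threshold nevertheless governs the shape of the step in the univariate model studied in \cite{AB16}.

\begin{proposition}
Let $m=2$, $d=1$ and $\gamma=0$. If $\kappa_2(\psi)\ge1$, then $F$ has exactly one stationary point, for every sample and every $\phi^k$. If $\kappa_2(\psi)<1$, there are a sample and a point $\phi^k$ for which $F$ has at least two local minimizers and a disconnected sublevel set. No homeomorphic change of parameters then makes $F$ convex.
\end{proposition}
\begin{proof}
The first claim follows from Proposition \ref{prop:convex}(a). For the second, take $q$ from Proposition \ref{prop:index}(b) with $c=1$, and put $g(x)=(\Psi_q-\Lambda)(x/2,-x/2)$. Since
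\[
(\Psi_q-\Lambda)(z)=g(z_1-z_2)-\tfrac12(z_1+z_2),
\]
the function $g''$ takes a negative value. For $b$ large, Lemma \ref{lem:well} applies with $\alpha=1/(2b^2)$ and gives a point $x^\circ$.

The sample consists of $N^2$ copies of each of $\xi_1=-bN$ and $\xi_2=bN$, and one observation at $-x^\circ/(2bN)$. Take $\mu_j^k=\xi_j$, and take $\lambda^k$ proportional to $(q_1e^{-x^\circ/2},q_2e^{x^\circ/2})$. The posterior of the last observation under $\phi^k$ is then $q$. Write
\[
\lambda_1=\frac12+\frac{u_0}N,\qquad\mu_j=\xi_j+\frac{u_j}N,
\]
and let $N\to\infty$ with $u$ in a compact set.

Up to a constant, the negative log-likelihood of the two clusters tends to $4u_0^2+\frac12(u_1^2+u_2^2)$. Their contribution to $nD_\psi$ tends to $0$, because the posterior ratios stay in a compact subset of $(0,\infty)$ and the wrong labels have probability $O(e^{-2b^2N^2})$. For the last observation, the vector $(\log\lambda_j\cN(y-\mu_j))_j$ tends to $(x^\circ/2+bu_1,-x^\circ/2-bu_2)$, after we subtract from both entries a constant independent of $u$.

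Put $s=b(u_1+u_2)$ and $s'=b(u_1-u_2)$. Up to a constant, $nF$ converges locally uniformly to
\[
4u_0^2+\Big[\frac\alpha2s'^2-\frac{s'}2\Big]+\Big[g(x^\circ+s)+\frac\alpha2s^2\Big].
\]
By Lemma \ref{lem:well}, there are two disjoint compact boxes, each of which contains a global minimizer of this limit and has none on its boundary. For large $N$, some sublevel set of $F$ meets both boxes and avoids their boundaries. This set is disconnected, and $F$ has a local minimizer inside each box.
\end{proof}

\section{Conclusions and Perspectives}
For the likelihood of a Gaussian location mixture, every proximal function satisfying A$_\psi$ gives either a convex step or an NP-hard one, and $\kappa_m(\psi)$ decides which. On the convex side, no function is smaller than that of EM at any point, and none has a better local rate. Unless $\mathrm P=\mathrm{NP}$, one therefore cannot improve the local rate of EM by changing $\psi$ and still solve every step in polynomial time.

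These are worst-case statements about the global minimization in \eqref{eq:algo}. They do not rule out useful local or trust region versions of the step. For the robust criteria we have proved only the hard side, and only for the kernel-based estimator with unit window. The case $0<\gamma<1$ with $\kappa_m(\psi)\ge0$ remains open, as do other windows and the classical dual estimator with $\gamma\ne0$.

\end{document}
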